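# On optimal contention resolution for the multi-dimensional knapsack problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A contention resolution scheme turns an independently rounded fractional point into a feasible set while keeping each item with a guaranteed probability. We determine the best possible guarantee for the natural LP relaxation of $d$ knapsack constraints. For every $d\ge1$ and every scaling factor $b\in(0,1]$, it equals
$$\min\left\{\frac1{1+bd},\ \frac{1-e^{-b(d+1)}}{b(d+1)}\right\}.$$
In particular, the correlation gap is exactly $\frac{1-e^{-(d+1)}}{d+1}$. The case $d=1$ was conjectured by Sergeev. The optimum is attained by the greedy algorithm, run in a random order that is chosen before the sample is seen. An offline scheme comes within $\varepsilon$ of it in time polynomial in the input size and $1/\varepsilon$.

No stronger relaxation, including the integer hull, has a correlation gap above $\frac1{d+1}$. Monotone schemes achieve balancedness $\frac1{d+O(\log d)}$, but for $d\ge3$ they cannot be optimal. Finally, knapsack constraints combine additively with other constraints: $p$ matroids, a $k$-column sparse system and $d$ knapsacks together admit a $\frac1{p+2k+d+2}$-balanced scheme.

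## 1 Introduction

### 1.1 Contention resolution schemes and correlation gap

Chekuri, Vondrák and Zenklusen [5] introduced contention resolution as a general way to round fractional solutions of packing problems. Let $\mathcal F\subseteq2^{[n]}$ be a down-closed family of feasible sets with a relaxation $P\subseteq[0,1]^n$. For $x\in[0,1]^n$, the random set $R(x)$ contains each item $j$ independently with probability $x_j$. Its members are called *active*.

**Definition 1.1** (CRS, [5]). A contention resolution scheme (CRS) maps a point $x$ and a set $A\subseteq\operatorname{supp}(x)$ to a random set $\pi_x(A)\subseteq A$ with $\pi_x(A)\in\mathcal F$. It is *$c$-balanced at $x$* if
$$\Pr[j\in\pi_x(R(x))\mid j\in R(x)]\ge c\qquad\forall j\in\operatorname{supp}(x).$$
It is *$(b,c)$-balanced* for $P$ if this holds at every $x\in bP$, and *$c$-balanced* if it is $(1,c)$-balanced. It is *monotone* if $\Pr[j\in\pi_x(A)]\ge\Pr[j\in\pi_x(A')]$ whenever $j\in A\subseteq A'$.

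**Definition 1.2** (Correlation gap). The correlation gap of $P$ is the infimum of
$$\frac{\mathbb E\big[\max\{\sum_{j\in S}v_j\mid S\subseteq R(x),\ S\in\mathcal F\}\big]}{v^\top x}$$
over all $x\in P$ and $v\ge0$ with $v^\top x>0$.

The two notions are dual to each other.

**Theorem** ([5]). *The correlation gap of $P$ is the largest $c$ for which $P$ has a $c$-balanced CRS.*

General schemes suffice for linear objectives. A monotone $c$-balanced scheme also preserves a $c$-fraction of the multilinear extension of a non-negative monotone submodular function [5].

### 1.2 Multi-dimensional knapsack problem

An instance of the $d$-dimensional knapsack problem is given by a matrix $a\in[0,1]^{d\times n}$, whose column $a_j$ lists the sizes of item $j$. A set $S$ is feasible if $\sum_{j\in S}a_j\le1_d$. The fractional knapsack polytope is
$$P(a):=\{x\in[0,1]^n\mid ax\le1_d\},$$
and the integral knapsack polytope $P_I(a)$ is the convex hull of its integer points. The worst-case integrality gap of $P(a)$ is $d+1$ (see [13, Appendix D.3]). That bound comes from counting the fractional coordinates of a vertex, so it does not say which feasible sets survive random sampling.

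For $d=1$, Chekuri et al. [5] give a monotone $(b,1-2b)$-balanced CRS. Sergeev [13] gives a monotone $0.279$-balanced CRS. He also proves that the correlation gap is at least $\frac{1-e^{-2}}2$ if all sizes exceed $\frac12$, or if none does, and conjectures that this bound holds for every instance [13, Conjecture 4.2]. Jiang, Ma and Zhang [9] obtain $\frac1{3+e^{-2}}\approx0.319$ with an online scheme, and Ma, MacRury and Stein [11] obtain $\frac13$. For the integral polytope with $d=1$, Goemans and Pan [8] recently showed that the optimal balancedness is $\frac1{1+b}$.

For general $d$, schemes for column sparse programs apply. They give $\frac1{8d}$ [3] and $\frac1{4d+o(d)}$ [13] for $P(a)$, and $\frac1{2d+o(d)}$ for a strengthened relaxation [4]. One can also replace the matrix by the single row $(\max_ia_{ij})_j$, subsample with probability $\frac1d$, and apply [11]. This gives $\frac1{3d}$.

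Adamczyk and Włodarczyk [1] give a $\frac1{p+1}$-balanced scheme for $p$ matroids and combine it with knapsack constraints. In their analysis a knapsack costs twice as much as a matroid, even when all sizes are at most $\frac12$.

### 1.3 Our results

Define
$$\psi(z):=\frac{1-e^{-z}}z,\qquad \gamma_d(b):=\min\left\{\frac1{1+bd},\ \psi\big(b(d+1)\big)\right\}.$$

Section 2 contains a reduction that works for every down-closed family. Using the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, it reduces the construction of a greedy scheme to an inequality about a single random feasible set.

Section 3.1 proves the main result: **the optimal balancedness for $d$ knapsack constraints is exactly $\gamma_d(b)$** (Theorem 3.1 and Corollary 3.1). For $b=1$ and $d=1,2,3$, the values are approximately $0.432$, $0.317$ and $0.245$. The theorem stays exact when the rows have different loads, and it extends to arbitrary down-closed capacity regions in $\mathbb R^d_{\ge0}$. It also gives a tight ex-ante prophet inequality with order selection.

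Section 3.2 gives a polynomial-time scheme, with $d$ as part of the input. Section 3.3 shows that the optimal balancedness of monotone schemes lies between $\frac1{d+\ln d+4}$ and $\frac1{d+1+e^{-2}}$.

Section 4 adds matroid and column sparse constraints. The standard combination of schemes multiplies their balancedness, which Sergeev [13] notes is too weak for passing from one knapsack to many. In Theorem 4.1, each further knapsack adds only $1$ to the reciprocal of the balancedness.

Appendix A states two standard tools. Appendix B gives upper bounds for the integral polytope and for combined constraints.

### 1.4 Notation

- We write $[n]:=\{1,\dots,n\}$, and $1_d$ for the all-ones vector. Vector inequalities are coordinate-wise.
- For $S\subseteq[n]$, let $x(S):=\sum_{j\in S}x_j$ and $a(S):=\sum_{j\in S}a_j\in\mathbb R^d$.
- Items with $x_j=0$ are never active, so we delete them and assume $x\in(0,1]^n$.
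- Since $\psi(z)=\int_0^1e^{-zs}\,ds$, the function $\psi$ is decreasing and $\frac12$-Lipschitz on $(0,\infty)$.

## 2 Greedy contention resolution

In this section, $\mathcal F\subseteq2^{[n]}$ is any down-closed family that contains all singletons, and $x\in(0,1]^n$ is fixed. Our scheme has one real parameter per item.

> **Algorithm 1:** Greedy scheme with priorities.
>
> **Input:** Priorities $\theta\in\mathbb R^n$, a set $R\subseteq[n]$.
> **Output:** A set $S\subseteq R$ with $S\in\mathcal F$.
>
> 1. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $(0,1)$. Sort all $n$ items by decreasing $\theta_j+\xi_j$.
> 2. Start with $S=\emptyset$. For each $j$ in this order, add $j$ to $S$ if $j\in R$ and $S\cup\{j\}\in\mathcal F$.
> 3. Return $S$.

We will see that good priorities exist unless some random set selects every item rarely and also rarely has room for any item.

**Definition 2.1** (Saturated set). Let $\emptyset\ne U\subseteq[n]$. A random set $S\subseteq U$ with $S\in\mathcal F$ is *$c$-saturated on $U$* if

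- **(S1)** $\Pr[j\in S]\le cx_j$ for every $j\in U$;
- **(S2)** $\Pr[S\cup\{j\}\in\mathcal F]\le c$ for every $j\in U$;
- **(S3)** $\Pr[S=\emptyset]\le e^{-x(U)}$.

**Theorem 2.1.** *Suppose that $c\ge\gamma$ whenever a $c$-saturated set exists on some non-empty $U\subseteq[n]$. Then there is a vector $\theta$ for which Algorithm 1 is $\gamma$-balanced at $x$.*

*Proof.* Run Algorithm 1 on $R(x)$. Let $S_j$ be the set accepted before the turn of item $j$, and let
$$q_j(\theta):=\Pr[S_j\cup\{j\}\in\mathcal F].$$
The set $S_j$ is independent of whether $j$ is active. Hence $q_j(\theta)$ is the probability that $j$ is accepted, given that it is active. The law of $\theta+\xi$ is continuous in $\theta$ in total variation, so $q_j$ is continuous.

Let $\Delta:=\{\theta\in\mathbb R^n_{\ge0}\mid\sum_j\theta_j=n^2\}$. We claim that for every $\theta\in\Delta$ there is an item $j$ with $\theta_j>0$ and $q_j(\theta)\ge\gamma$.

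Sort the numbers $0,\theta_1,\dots,\theta_n$. The largest is at least $n$, so two consecutive ones differ by at least $1$. Let $U$ be the set of items whose priority is at least the upper end of this gap. Then $U$ is non-empty, its items have positive priority, and they always precede all other items.

Let $S$ be the accepted set just after all items of $U$ have been processed, and let $c:=\max_{j\in U}q_j(\theta)$. We check that $S$ is $c$-saturated on $U$.

1. For $j\in U$, we have $\Pr[j\in S]=q_j(\theta)x_j\le cx_j$.
2. For $j\in U$, we have $S_j\subseteq S$. As $\mathcal F$ is down-closed, $\Pr[S\cup\{j\}\in\mathcal F]\le q_j(\theta)\le c$.
3. The first active item is always accepted, so $\Pr[S=\emptyset]=\prod_{j\in U}(1-x_j)\le e^{-x(U)}$.

Therefore $c\ge\gamma$, which proves the claim.

By the claim, the closed sets $C_j:=\{\theta\in\Delta\mid q_j(\theta)\ge\gamma\}$ satisfy the hypothesis of the KKM lemma (Lemma A.1). Any $\theta\in\bigcap_jC_j$ has the required property. ∎

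*Remark.* Looking only at the group of highest priority is analogous to the local pooling condition of Dimakis and Walrand [6] for longest-queue-first scheduling.

## 3 Multi-dimensional knapsack problem

### 3.1 Optimal balancedness

We allow each row its own load bound $b_i>0$, so that $(ax)_i\le b_i$ for $i\in[d]$. Let
$$B:=\sum_{i\in[d]}b_i,\qquad\beta:=\max_{i\in[d]}b_i,\qquad\Gamma:=\min\left\{\frac1{1+B},\ \psi(B+\beta)\right\}.$$
If all $b_i$ equal $b$, then $\Gamma=\gamma_d(b)$.

Two examples explain the two terms. For $d=1$, the first is the known example from [9, 13]. The second is a variant of the usual integrality gap instance.

**Example 3.1.** Suppose $b_1=\beta$. Fix $\delta\in(0,1)$ and a large integer $N$. For each $i\in[d]$, create $N$ items of *type $i$*, which have size $\eta>0$ in every row other than $i$.

- For $i\ge2$, an item of type $i$ has size $1$ in row $i$, and $x_j=(1-\delta)b_i/N$.
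- An item of type $1$ has size $\frac12+\eta$ in row $1$, and $x_j=2(1-\delta)b_1/N$.

The load bounds hold if $\eta$ is small enough. No two items fit together, so a scheme that is $c$-balanced at $x$ satisfies
$$c(1-\delta)(B+\beta)\le\Pr[R(x)\ne\emptyset]\xrightarrow{N\to\infty}1-e^{-(1-\delta)(B+\beta)}.$$
Letting $\delta\to0$ shows that no guarantee above $\psi(B+\beta)$ is possible.

**Example 3.2.** Modify Example 3.1 by treating type $1$ like the other types, with size $1$ in row $1$ and $x_j=(1-\delta)b_1/N$. Add one *tiny item*, which has size $\eta$ in every row and $x_j=1$. Again no two items fit together, so $c\,(1+(1-\delta)B)\le1$. Hence no guarantee above $\frac1{1+B}$ is possible.

Our main theorem says that one of these two examples is always the worst case. We state it for a wider class of families, which is needed later.

**Theorem 3.1.** *Let $a\in\mathbb R_{\ge0}^{d\times n}$ and $x\in(0,1]^n$ satisfy $(ax)_i\le b_i$ for all $i\in[d]$. Let $\mathcal F$ be a down-closed family that contains all singletons and every set $S$ with*
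$$a(S)\le1_d\quad\text{and}\quad\|a(S)\|_1\le2.$$
*Then there is a vector $\theta$ for which Algorithm 1 is $\Gamma$-balanced at $x$.*

The proof classifies load vectors by a threshold $t\in(0,\frac12)$. Define the pairwise disjoint sets
$$Z_0(t):=\{y\in\mathbb R^d_{\ge0}\mid\|y\|_1\le1,\ y_l\le t\ \ \forall l\in[d]\},$$
$$Z_i(t):=\{y\in\mathbb R^d_{\ge0}\mid\|y\|_1\le1,\ t<y_i\le1-t,\ y_l\le t\ \ \forall l\ne i\}\qquad(i\in[d]),$$
and the function
$$g_t(y):=2\cdot\mathbb 1[y\in Z_0(t)]+\sum_{i\in[d]}\mathbb 1[y\in Z_i(t)].$$
Splitting sizes at $t$ and $1-t$ is familiar from lower bounds for bin packing [12]. Here we average over $t$.

*Proof of Theorem 3.1.* Let $S$ be $c$-saturated on $U$. By Theorem 2.1, it suffices to show that $c\ge\Gamma$. Write $Y:=a(S)$ and $p_0:=\Pr[S=\emptyset]$.

By (S1) and (S3),
$$c\,x(U)\ge\mathbb E|S|\ge1-p_0\ge1-e^{-x(U)},$$
so $c\ge\psi(x(U))$. If $x(U)\le B+\beta$, we are done. Otherwise, (S3) gives $p_0\le e^{-(B+\beta)}$.

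By (S1), we have $\mathbb E\|Y\|_1\le Bc$. Lemmas 3.1 and 3.2 below then give
$$1-Bc\le\mathbb E\big[1-\|Y\|_1\big]\le\int_0^{1/2}\mathbb E[g_t(Y)]\,dt\le\max\{c,\ \beta c+p_0\}.$$
If the maximum is $c$, then $c\ge\frac1{1+B}$. Otherwise $c\ge\frac{1-p_0}{B+\beta}\ge\psi(B+\beta)$. ∎

**Lemma 3.1** (Thresholds). *The following statements hold.*

1. *For every $y\in\mathbb R^d_{\ge0}$, we have $\max\{0,1-\|y\|_1\}\le\int_0^{1/2}g_t(y)\,dt$.*
2. *Let $y\in Z_i(t)$ and $y'\in Z_l(t)$, where $i,l\in\{0,\dots,d\}$ and either $i\ne l$ or $i=l=0$. Then $y+y'\le1_d$ and $\|y+y'\|_1\le2$.*
3. *If $y\in Z_i(t)$ for some $i\in\{0,\dots,d\}$ and $0\le y'\le y$, then $y'\in Z_0(t)\cup Z_i(t)$.*

*Proof.* The integral in the first statement is non-negative, so we may assume $\|y\|_1\le1$. Let $h_t(s):=\mathbb 1[s>t]+\mathbb 1[s>1-t]$. For $s\in[0,1]$,
$$\int_0^{1/2}h_t(s)\,dt=\min\{s,\tfrac12\}+\max\{0,s-\tfrac12\}=s.$$
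Consequently,
$$1-\|y\|_1=\int_0^{1/2}\Big(2-\sum_{i\in[d]}h_t(y_i)\Big)\,dt.$$
The sum $\sum_ih_t(y_i)$ is $0$ if $y\in Z_0(t)$, is $1$ if $y\in Z_i(t)$ for some $i\in[d]$, and is at least $2$ otherwise. So the integrand is at most $g_t(y)$.

In the second statement, each coordinate of $y+y'$ is the sum of a number at most $t$ and a number at most $1-t$. The norm bound and the third statement follow from the definitions. ∎

**Lemma 3.2** (A single threshold). *In the setting of Theorem 3.1, let $S$ be $c$-saturated on $U$, and let $Y=a(S)$ and $p_0=\Pr[S=\emptyset]$. Then for every $t\in(0,\frac12)$,*
$$\mathbb E[g_t(Y)]\le2\max\{c,\ \beta c+p_0\}.$$

*Proof.* Let $M:=\max\{c,\beta c+p_0\}$. For $i\in\{0,\dots,d\}$, let
$$u_i:=\Pr[Y\in Z_i(t)],\qquad T_i:=\{j\in U\mid a_j\in Z_i(t)\}.$$
We must show that $2u_0+\sum_{i\in[d]}u_i\le2M$.

By Lemma 3.1(2) and the assumption on $\mathcal F$, we have $S\cup\{j\}\in\mathcal F$ whenever $j\in T_i$ and $Y\in Z_l(t)$ with $i\ne l$ or $i=l=0$. There are three cases.

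**Case 1: $T_0\ne\emptyset$.** Applying (S2) to an item of $T_0$ gives $\sum_{i=0}^du_i\le c$. Hence $2u_0+\sum_{i\in[d]}u_i\le2c$.

**Case 2: $T_i\ne\emptyset$ and $T_{i'}\ne\emptyset$ for two distinct $i,i'\in[d]$.** Applying (S2) to one item of each set gives
$$u_0+\sum_{l\in[d]\setminus\{i\}}u_l\le c,\qquad u_0+\sum_{l\in[d]\setminus\{i'\}}u_l\le c.$$
Adding these inequalities shows that $2u_0+\sum_{l\in[d]}u_l\le2c$.

**Case 3: there is an $i\in[d]$ such that $T_l=\emptyset$ for all $l\in\{0,\dots,d\}\setminus\{i\}$.** By Lemma 3.1(3), we have $u_0=p_0$ and $u_l=0$ for $l\in[d]\setminus\{i\}$. Moreover, $Y\in Z_i(t)$ implies $\emptyset\ne S\subseteq T_i$.

Let $\alpha$ be the smallest number in $\{\frac12\}\cup\{a_{ij}\mid j\in T_i\}$. Write $u_i=u+w$, where
$$u:=\Pr[Y\in Z_i(t),\ Y_i\le1-\alpha],\qquad w:=\Pr[Y\in Z_i(t),\ Y_i>1-\alpha].$$
On the event $Y\in Z_i(t)$ we have $Y_i\ge\alpha$. Therefore $\alpha u+(1-\alpha)w\le\mathbb E[Y_i]\le\beta c$ by (S1), and so
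$$p_0+\alpha u+(1-\alpha)w\le M.\tag{1}$$

If $\alpha<\frac12$, choose $j\in T_i$ with $a_{ij}=\alpha$. This item can be added to $S$ when $S=\emptyset$, and also on the event defining $u$. Thus (S2) gives $p_0+u\le c\le M$. It follows that
$$(1-2\alpha)(p_0+u)\le(1-2\alpha)M,\tag{2}$$
and (2) is trivially true if $\alpha=\frac12$.

The sum of (1) and (2) is
$$(1-\alpha)(2p_0+u+w)\le2(1-\alpha)M.$$
Dividing by $1-\alpha$ gives $2u_0+u_i\le2M$. ∎

Theorem 3.1 and the two examples together determine the optimum.

**Corollary 3.1.** *For all $d\ge1$ and $b\in(0,1]$, the largest $c$ such that every $d$-dimensional fractional knapsack polytope has a $(b,c)$-balanced CRS is $\gamma_d(b)$. In particular, the worst-case correlation gap is $\frac{1-e^{-(d+1)}}{d+1}$.*

*Remark.* Example B.1 shows that even $P_I(a)$ admits no guarantee above $\frac1{1+bd}$. So at $b=1$, strengthening the relaxation can raise the worst-case correlation gap by at most $\frac{e^{-(d+1)}}{d+1}$.

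If $(1+bd)e^{-b(d+1)}\le1-b$, then $\gamma_d(b)=\frac1{1+bd}$, and this is the exact optimum for both $P(a)$ and $P_I(a)$. For any fixed $b<1$, the condition holds for all large $d$.

The guarantee depends only on the number of resources, and not on the shape of the capacity region.

**Corollary 3.2.** *Let $K\subseteq\mathbb R^d_{\ge0}$ be any down-closed set that contains the vectors $a_1,\dots,a_n$, and let $\mathcal F=\{S\mid a(S)\in K\}$. If $ax\in bK$, then there is a vector $\theta$ for which Algorithm 1 is $\gamma_d(b)$-balanced at $x$.*

*Proof.* Every set $S$ with $a(S)\le ax/b$ is feasible. Divide each non-zero row $i$ by $(ax)_i/b$ and apply Theorem 3.1, which allows entries larger than $1$. ∎

This covers budgets in any monotone norm on $\mathbb R^d$. It also covers packing programs with any number of rows, provided the constraint matrix has non-negative rank at most $d$ and each item is feasible on its own.

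Algorithm 1 fixes its order in advance and makes irrevocable decisions. The standard passage to prophet inequalities [7, 14] therefore applies. Let $V_1,\dots,V_n$ be independent non-negative item values with finite means. Let $r_j(q)$ be the expectation of $V_j$ times the indicator that $V_j$ lies in its top $q$-quantile, with ties broken at random. The *ex-ante optimum* is $\max\{\sum_jr_j(x_j)\mid x\in P(a)\}$. It is an upper bound on the expected offline optimum.

**Corollary 3.3.** *There are a fixed order and one threshold per item with the following property. Accepting each item that passes its threshold and still fits earns at least $\frac{1-e^{-(d+1)}}{d+1}$ times the ex-ante optimum in expectation. No algorithm guarantees a larger fraction, even offline.*

*Proof.* Take an optimal $x$, and call $j$ active if $V_j$ lies in its top $x_j$-quantile. Whether $j$ fits at its turn is independent of $V_j$. So with the priorities from Theorem 3.1, Algorithm 1 earns at least $\gamma_d(1)\sum_jr_j(x_j)$. Some fixed order does at least as well as the random one. For the upper bound, take Example 3.1 with all $b_i=1$, and let $V_j$ be a Bernoulli variable with mean $x_j$. ∎

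### 3.2 Polynomial-time contention resolution scheme

The fixed-point argument does not compute the priorities efficiently. However, Theorem 3.1 needs only singletons and sets of total size at most $2$. These lie in a family over which we can optimize by dynamic programming. We then pass from weighted optimization to a scheme using the duality from [5].

**Theorem 3.2.** *For every $\varepsilon>0$ and $b\in(0,1]$, there is a $(b,\gamma_d(b)-\varepsilon)$-balanced CRS for $P(a)$ that runs in time polynomial in $n$, $d$, $1/\varepsilon$ and the encoding length of $a$ and $x$.*

*Proof.* Assume that $\varepsilon\le\frac12$ is rational. We prove the bound with $6\varepsilon$ in place of $\varepsilon$.

Let $L:=\lceil nd/\varepsilon\rceil$. Obtain $\bar a\in[0,1]^{d\times n}$ by rounding every entry of $a$ up to a multiple of $1/L$. For $x\in bP(a)$, we have $\bar ax\le(b+\varepsilon/d)1_d$.

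Let $\bar{\mathcal F}$ consist of the singletons and of all sets $S$ for which $[d]$ can be split into at most three intervals $I$, each with $\sum_{i\in I}\bar a(S)_i\le1$. This family is down-closed, and all its members are feasible for $a$.

First, we check that Theorem 3.1 applies to $\bar a$ and $\bar{\mathcal F}$. Suppose that $\bar a(S)\le1_d$ and $\|\bar a(S)\|_1\le2$. Scan the coordinates, and start a new interval whenever the total of the current one would exceed $1$. Any two consecutive intervals have total greater than $1$, so there are at most three intervals. Hence $S\in\bar{\mathcal F}$. By Theorem 3.1, some scheme with outputs in $\bar{\mathcal F}$ has balancedness at $x$ at least
$$\gamma_d(b+\varepsilon/d)\ge\gamma_d(b)-\varepsilon.$$

Next, for a probability vector $w\in\mathbb R^n_{\ge0}$, let $M_w(A)$ be a subset of $A$ in $\bar{\mathcal F}$ of maximum weight, where item $j$ has weight $w_j/x_j$. To compute it, try all singletons and all $O(d^2)$ interval partitions. Each partition gives a three-dimensional knapsack problem with sizes in $\frac1L\mathbb Z$, which dynamic programming solves in $O(nL^3)$ arithmetic operations.

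Let $\ell_j(w):=\Pr[j\in M_w(R(x))\mid j\in R(x)]$. Comparing $M_w$ with the scheme above gives
$$\sum_jw_j\ell_j(w)=\mathbb E\Big[\sum_{j\in M_w(R(x))}\frac{w_j}{x_j}\Big]\ge\gamma_d(b)-\varepsilon.\tag{3}$$

> **Algorithm 2:** Polynomial-time scheme.
>
> **Input:** A matrix $a$, a point $x$, a precision $\varepsilon$, a set $R\subseteq[n]$.
> **Output:** A feasible subset of $R$.
>
> 1. Let $H:=1+\lceil\varepsilon^{-2}\ln n\rceil$, and let $w^1$ be uniform.
> 2. For $s=1,\dots,H$, estimate each $\ell_j(w^s)$ by a sample mean $\hat\ell^s_j$, using fresh simulated samples. Let $w^{s+1}_j$ be proportional to $w^s_j(1-\varepsilon\hat\ell^s_j)$.
> 3. Choose $s\in[H]$ uniformly at random and return $M_{w^s}(R)$.

By Hoeffding's inequality, $O(\varepsilon^{-2}\log(nH/\varepsilon))$ samples per estimate make all estimates accurate to within $\varepsilon$ with probability at least $1-\varepsilon$. On this event, Lemma A.2 and (3) give, for every $j$,
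$$\frac1H\sum_s\ell_j(w^s)\ge\frac1H\sum_s\hat\ell_j^s-\varepsilon\ge\frac1H\sum_s(w^s)^\top\hat\ell^s-3\varepsilon\ge\gamma_d(b)-5\varepsilon.$$
Steps 1 and 2 are independent of $R$, so the failure event costs at most another $\varepsilon$. ∎

### 3.3 Monotone contention resolution schemes

Greedy selection is not monotone in general. The threshold argument also yields a monotone scheme with the same leading term, but some loss is unavoidable.

**Theorem 3.3.** *Every $d$-dimensional fractional knapsack polytope has a polynomial-time monotone $\frac1{d+\ln d+4}$-balanced CRS. No monotone scheme guarantees more than $\frac1{d+1+e^{-2}}$ on all such polytopes.*

*Proof.* For $A\subseteq[n]$, define
$$\Phi(A):=\sum_{j\in A}\min\{1,\|a_j\|_1\}+\max\{1,\|a(A)\|_\infty\}.$$

> **Algorithm 3:** Monotone scheme.
>
> **Input:** A matrix $a$, a set $A\subseteq[n]$.
> **Output:** A feasible subset of $A$.
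>
> 1. Partition $A$ into singletons. While two parts have a feasible union, merge them.
> 2. Return each part with probability $1/\Phi(A)$, and $\emptyset$ with the remaining probability.

First, we show that step 2 is well defined, meaning that there are at most $\Phi(A)$ parts. Fix $t$, and let $n_i$ count the parts $Q$ with $a(Q)\in Z_i(t)$. No two parts can be merged, so Lemma 3.1(2) leaves two possibilities.

1. If $n_0\ge1$, then $n_0=1$ and all other $n_i$ vanish.
2. If $n_0=0$, then at most one $n_i$ is non-zero. If $n_i\ge2$, then any two of these parts must overflow row $i$. Their average load in that row then exceeds $\frac12$, so $n_i\le2\|a(A)\|_\infty$.

In both cases, $\sum_Qg_t(a(Q))\le2\max\{1,\|a(A)\|_\infty\}$. By Lemma 3.1(1), every part satisfies
$$1-\sum_{j\in Q}\min\{1,\|a_j\|_1\}\le\max\{0,1-\|a(Q)\|_1\}\le\int_0^{1/2}g_t(a(Q))\,dt.$$
Summing over the parts shows that their number is at most $\Phi(A)$.

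Next, each item of $A$ is returned with probability $1/\Phi(A)$. Since $\Phi$ is non-decreasing, the scheme is monotone.

For balancedness, let $x\in P(a)$, fix $j$, and put $W:=a(R(x)\setminus\{j\})$. Then $\Phi(R(x)\cup\{j\})\le2+\|W\|_1+\|W\|_\infty$ and $\mathbb E\|W\|_1\le d$. Since $e^s-1\le(e-1)s$ on $[0,1]$, independence gives $\mathbb E[e^{W_i}]\le e^{e-1}$ for every $i$. Therefore
$$\mathbb E\|W\|_\infty\le\ln\sum_{i\in[d]}\mathbb E[e^{W_i}]\le\ln d+e-1.$$
By Jensen's inequality, the balancedness is at least $\frac1{d+\ln d+e+1}\ge\frac1{d+\ln d+4}$.

Finally, we prove the upper bound. Take Example 3.1 with all $b_i=1$, and add a tiny item $z$ as in Example 3.2. Let $\pi$ be monotone and $c$-balanced at $x$, and let $D$ be the event that no item of type $1$ is active.

Conditioning on $D$ has the same effect as deleting the items of type $1$ from $R(x)$. By monotonicity, $\Pr[z\in\pi_x(R(x))\mid D]\ge c$.

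The item $z$ conflicts with every item of type $i\ge2$. So the events $\{j\in\pi_x(R(x))\}$ for $j\ne z$, together with $D\cap\{z\in\pi_x(R(x))\}$, are pairwise disjoint. Thus
$$c\,\big((1-\delta)(d+1)+\Pr[D]\big)\le1.$$
As $N\to\infty$ and then $\delta\to0$, we have $\Pr[D]\to e^{-2}$. ∎

*Remark.* We have $1/\gamma_d(1)=d+1+\frac{d+1}{e^{d+1}-1}$. For $d\ge3$, the last term is below $0.075<e^{-2}$. So monotone schemes are strictly weaker than general ones in every dimension $d\ge3$.

## 4 Combining knapsack constraints with matroid and column sparse constraints

Let $\mathcal F_0\subseteq2^{[n]}$ be defined by any number of constraints of the following two kinds.

- **Matroid constraints.** Each is a loopless matroid on a subset of $[n]$. Every item lies in at most $p$ of the ground sets.
- **Sparse rows.** Each has the form $\sum_{j\in S}s_j\le1$ with $s\in[0,1]^n$. Every item has a non-zero coefficient in at most $k$ of them.

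Let $P_0$ be the intersection of the corresponding matroid and fractional knapsack polytopes. For example, matchings in a hypergraph of rank $p$ arise from one rank-one matroid per vertex.

We now add $d$ arbitrary knapsack constraints $a\in[0,1]^{d\times n}$, and let $\mathcal F:=\{S\in\mathcal F_0\mid a(S)\le1_d\}$.

**Theorem 4.1.** *For every $b\in(0,1]$ and $x\in b\,(P_0\cap P(a))$, there is a vector $\theta$ for which Algorithm 1 has balancedness at $x$ at least*
$$\frac1{1+b\,(p+2k+d+1)}.$$

*Proof.* Let $\kappa:=b(p+2k)$, let $S$ be $c$-saturated on $U$, and let $Y:=a(S)$. Fix $t$, and define $u_i$ and $T_i$ as in the proof of Lemma 3.2. Put $T:=\bigcup_{i=0}^dT_i$, and let $G$ be the event $Y\in\bigcup_{i=0}^dZ_i(t)$. We claim that
$$\Pr[G]\le(1+\kappa+2b)c\qquad\text{and}\qquad u_0\le(1+\kappa)c.\tag{4}$$

On $G$, we have $S\subseteq T$ by Lemma 3.1(3). If $T=\emptyset$, then $\Pr[G]=\Pr[S=\emptyset]\le c$ by (S2). Otherwise, let $S':=S$ on $G$ and $S':=\emptyset$ elsewhere. Lemma 4.1 below, applied to $S'$, gives
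$$\sum_{j\in T}x_j\Pr[G,\ S\cup\{j\}\notin\mathcal F_0]\le\kappa c\,x(T).$$

On $G$, adding an item $j\in T_i$ can violate a row of $a$ only if $i\ge1$, $Y\in Z_i(t)$ and $Y_i+a_{ij}>1$. This has probability at most
$$\mathbb E\big[(Y_i+a_{ij})\,\mathbb 1[Y\in Z_i(t)]\big]\le bc+a_{ij}u_i.$$
Multiply by $x_j$ and sum over $i\in[d]$ and $j\in T_i$. The total is at most
$$bc\,x(T)+b\sum_{i\in[d]}u_i\le2bc\,x(T),$$
because $\sum_{i\in[d]}u_i\le\mathbb E|S'|\le c\,x(T)$. Together with (S2), these bounds yield
$$c\,x(T)\ge\sum_{j\in T}x_j\Pr[S\cup\{j\}\in\mathcal F]\ge x(T)\big(\Pr[G]-\kappa c-2bc\big).$$
This is the first inequality of (4).

The second follows from the same argument with $T_0$ in place of $T$ and the event $Y\in Z_0(t)$ in place of $G$. In that case no row of $a$ can be violated, so the term $2bc$ disappears.

By (4), we have $\mathbb E[g_t(Y)]=u_0+\Pr[G]\le2(1+\kappa+b)c$ for every $t$. Lemma 3.1(1) and (S1) now give
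$$1-bdc\le(1+\kappa+b)c,$$
and Theorem 2.1 completes the proof. ∎

**Lemma 4.1.** *Let $x\in bP_0$ and $T\subseteq[n]$. Let $S'\subseteq T$ be a random member of $\mathcal F_0$ with $\Pr[j\in S']\le cx_j$ for all $j\in T$. Then*
$$\sum_{j\in T}x_j\Pr[S'\cup\{j\}\notin\mathcal F_0]\le b(p+2k)\,c\,x(T).$$

*Proof.* A matroid on the ground set $E$ blocks only items in the span of $S'\cap E$. Their total $x$-value is at most $b|S'\cap E|$, which has expectation at most $bc\,x(T\cap E)$.

A sparse row $s$ blocks only items of $T':=\{j\in T\mid s_j>0\}$, and only if $S'\cap T'\ne\emptyset$. So the indicator that it blocks $j\in T'$ is at most
$$\sum_{j'\in S'}s_{j'}+s_j\,|S'\cap T'|.$$
This has expectation at most $bc+s_jc\,x(T')$. Multiplying by $x_j$ and summing over $T'$ gives at most $2bc\,x(T')$.

Now sum over all constraints. Each item is counted by at most $p$ matroids and at most $k$ sparse rows. ∎

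*Remark.* For $b=1$, the reciprocal of the guarantee is $p+2k+d+2$. Example B.2 shows that none of the coefficients of $p$, $k$ and $d$ can be lowered.

## 5 Conclusion and outlook

In Section 3, we determined the optimal balancedness for any number of knapsack constraints and any vector of loads. The worst instances are those in which no two items fit together, so mixing items of different sizes causes no further loss.

Three questions remain open.

1. The priorities in Theorems 3.1 and 4.1 come from a fixed-point theorem, and we do not know how to compute them in polynomial time. The efficient scheme of Theorem 3.2 is offline and covers only knapsack constraints.
2. For monotone schemes, Theorem 3.3 determines the reciprocal of the optimum only up to an additive $O(\log d)$.
3. For one matroid and $d$ knapsacks, the reciprocal of the correlation gap lies between $d+\frac e{e-1}$ and $d+3$. We conjecture that the lower value is correct.

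## A Technical statements used in Sections 2 and 3

**Lemma A.1** (KKM lemma, [10]). *Let $\Delta=\{\theta\in\mathbb R^n_{\ge0}\mid\sum_j\theta_j=\lambda\}$ with $\lambda>0$, and let $C_1,\dots,C_n\subseteq\Delta$ be closed. Suppose that every $\theta\in\Delta$ lies in $C_j$ for some $j$ with $\theta_j>0$. Then $\bigcap_jC_j\ne\emptyset$.*

**Lemma A.2** (Multiplicative weights, [2, Theorem 2.1]). *Let $0<\varepsilon\le\frac12$ and $\hat\ell^1,\dots,\hat\ell^H\in[0,1]^n$, where $H\ge\varepsilon^{-2}\ln n$. Let $w^1$ be the uniform probability vector, and let $w^{s+1}$ be the probability vector proportional to $(w_j^s(1-\varepsilon\hat\ell^s_j))_j$. Then*
$$\frac1H\sum_{s\in[H]}(w^s)^\top\hat\ell^s\le\frac1H\sum_{s\in[H]}\hat\ell^s_j+2\varepsilon\qquad\forall j\in[n].$$

## B Further upper bounds on balancedness

### B.1 Integral knapsack polytope

The next example extends the construction of Goemans and Pan [8, Proposition 1.3] to $d$ dimensions.

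**Example B.1.** Fix $\delta\in(0,1)$ and a large integer $N$. Let $\eta_s:=(d+1)^{-s}/N$ for $s=0,\dots,N$. The items form $N+1$ blocks.

- Block $0$ has $N$ items, each of size $\eta_0$ in every row.
- For $s\in[N]$, block $s$ has $d$ items. Its $i$-th item has size $1-d\eta_s$ in row $i$ and size $\eta_s$ in the other rows.

Every block is feasible. If $s'<s$, then every size in block $s'$ is at least $\eta_{s'}>d\eta_s$. Hence items from different blocks never fit together.

Give block $0$ weight $\delta$ and every other block weight $(1-\delta)/N$, and multiply this convex combination by $b$ to obtain $x\in bP_I(a)$. Let the items of block $0$ have value $1/(b\delta N)$, and let all other items have value $1$. Then
$$v^\top x=1+(1-\delta)bd.$$

The active value $W$ of block $0$ has mean $1$ and variance at most $1/(b\delta N)$. The probability that some other block has two active items is at most $d^2/N$. So the expected optimum within $R(x)$ is at most
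$$\mathbb E[\max\{1,W\}]+\frac{d^3}N\le1+\frac1{\sqrt{b\delta N}}+\frac{d^3}N.$$
A scheme that is $c$-balanced at $x$ earns at least $c\,v^\top x$. Letting $N\to\infty$ and then $\delta\to0$ gives $c\le\frac1{1+bd}$.

### B.2 Combined constraints

**Example B.2.** Start from Example 3.2 with all $b_i=1$. Replace the tiny item by a whole instance of $\mathcal F_0$, whose items have size $\eta$ in each of the $d$ rows. The items of types $1,\dots,d$ take no part in the constraints of $\mathcal F_0$, and each of them conflicts with every other item.

Suppose that the inserted items conflict pairwise and have total $x$-value $m$. Letting $\delta\to0$ then gives $c\le\frac1{d+m}$. Two known instances have this form.

- The lines of a projective plane of order $p-1$, when it exists, form a hypergraph of rank $p$ with $m=p-1+\frac1p$.
- The cyclic $k$-column sparse instance of [3] has $m$ arbitrarily close to $2k-1$.

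For a single matroid, insert a partition matroid with $N$ parts of capacity $1$, each containing $N$ items with $x_j=\frac1N$. Give these items value $\frac1{N(1-1/e)}$, and give all other items value $1$. As $N\to\infty$, the optimum among the active inserted items converges to $1$ in mean, so the expected overall optimum is at most $1+o(1)$. Meanwhile, $v^\top x=(1-\delta)d+\frac e{e-1}$. Hence no guarantee above $1/\big(d+\frac e{e-1}\big)$ is possible.
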